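# How Many Waveforms Share a Radar Ambiguity Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase retrieval theory for the radar ambiguity function (AF) concerns typical waveforms, which the AF determines up to trivial transformations. A designer may instead want a specification that many waveforms meet. We bound this freedom for every specification. For signals limited to $B$ frequency bins, the waveforms with a given AF form finitely many tori. Their largest possible dimension equals the size of the largest Sidon subset of the band, which is $(1+o(1))\sqrt B$. If each bin is empty or carries a $q$-ary phase symbol, the largest number of waveforms with one AF is $q^{\Theta(\sqrt B)}$. Without any restriction on band or alphabet, at most $\exp(N^{9/10+o(1)})$ well-separated unit vectors in $\mathbb C^N$ share an AF, and this bound is stable under errors in the specification. Consequently, a transmitter that keeps its AF fixed communicates at zero rate.

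**Keywords:** Ambiguity function, band-limited signals, joint radar-communications, phase retrieval, Sidon sets.

## 1. Introduction

The AF records how a matched filter responds to an echo that is mismatched in delay and Doppler. For $\mathbf x\in\mathbb C^N$, with indices modulo $N$ and $\omega=e^{2\pi\mathrm i/N}$, it is

$$\mathbf A_{\mathbf x}[p,k]=\Big|\sum_{n=0}^{N-1}\mathbf x[n]\overline{\mathbf x[n-p]}\,\omega^{-nk}\Big|^2. \tag{1}$$

We use three of its classical properties.

- **P1** The peak is $\mathbf A_{\mathbf x}[0,0]=\|\mathbf x\|^4$.
- **P2** The volume is $\sum_{p,k}\mathbf A_{\mathbf x}[p,k]=N\|\mathbf x\|^4$.
- **P3** $\mathbf A_{\mathbf x}[-p,-k]=\mathbf A_{\mathbf x}[p,k]$.

The AF is unchanged by the *trivial ambiguities*: a global phase, a translation, a modulation, and the reflection $\mathbf x[n]\mapsto\mathbf x[-n]$.

Pinilla, Mishra, Sadler and Arguello [1] treat the synthesis of $\mathbf x$ from (1) as a phase retrieval problem. They point out a difference from ordinary phase retrieval: several waveforms with the same AF are an advantage, because they give the designer a choice. This raises a question that [1] does not pursue. *How much choice can an AF specification leave?*

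The answer limits pulse-to-pulse agility. It also limits the number of bits that a joint radar-communications system can place in a pulse without changing its radar response.

### 1.1 Prior art

Uniqueness results go back to de Buda [2]. Most finite pulse trains have only trivial partners, as shown in [3] and the earlier work described there. The paper [1] states that $3B-1$ AF samples determine almost every $B$-band-limited signal, and [4, 5] develop convex recovery methods. Statements about almost every signal do not bound the exceptional solution sets.

In the other direction, Bonami, Garrigós and Jaming [3, Theorem D] show that the phases of a pulse train supported on a Sidon set can be chosen freely. All our lower bounds come from their example. Our upper bounds appear to be new. The only earlier general bounds that we know come from zero flipping and are at least exponential in $B$, since Fourier phase retrieval at length $B$ generically has $2^{B-2}$ solution classes [6]. Recent work on joint sensing and communication studies expected sidelobe levels of random symbol streams [7], rather than codebooks with a common AF.

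**Table 1. Comparison with prior art.**

| Quantity, maximized over all AFs | Lower bound, from the example in [3] | Upper bound, this paper |
|---|---|---|
| Dimension of the solution set, bandwidth $B$ | Sidon number $s(B)$ | $s(B)$ |
| Number of $q$-ary phase codes with empty bins allowed | $q^{s(B)}$ | $q^{O(\sqrt B)}$ |
| Logarithm of the number of $1$-separated unit solutions in $\mathbb C^N$ | $c\sqrt N$ | $N^{9/10+o(1)}$ |

Several of our tools are borrowed. Lemma 2 is a weak form of the Mahler measure bounds of Smyth and Schinzel [8, 9], proved by their Blaschke product method. Such bounds were used to count solutions of the turnpike problem in [10]. Appendix B uses Sussman's identity [11], an information inequality of the type introduced by Russo and Zou [12], and unbiased estimation by Hermite polynomials, as in [13].

### 1.2 Our contributions

We prove a square-root law for band- and time-limited design. Proposition 1 determines the largest dimension of a solution set exactly. Theorem 1 determines the largest number of digital solutions, up to a constant in the exponent. Its proof shows that each row of the AF has few solutions over the constellation, and that few rows are needed to determine the waveform.

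Theorem 2 drops both the band limit and the constellation, and lets the specification be met approximately. It shows that no AF supports a positive communication rate. We do not know the optimal exponent in this general setting. It lies between $1/2$ and $9/10$.

Section 2 treats the dimension, Section 3 digital waveforms, and Section 4 arbitrary waveforms. Section 5 concludes.

Vectors and matrices are bold, apart from the unitary operators in Appendix B. The inner product is linear in its first argument, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbb T$ is the unit circle. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\widetilde O$ hides a factor $C\log^C N$.

## 2. Problem Formulation

Let $2\le B\le N/2$. After a modulation, a $B$-band-limited signal has its discrete Fourier transform $\mathbf a$ supported in $\{0,\dots,B-1\}$. We regard $\mathbf a$ as a vector in $\mathbb C^B$, extended by zeros.

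**Definition 1 (Design set).** For a nonzero array $\mathbf A$, the *design set* $\mathcal D_B(\mathbf A)$ consists of all spectra $\mathbf a\in\mathbb C^B$ whose signal has AF $\mathbf A$.

For $0\le k<B$, define the $k$-th *row* of $\mathbf a$ by

$$u_k^{\mathbf a}(\zeta)=\sum_\ell \mathbf a[\ell+k]\overline{\mathbf a[\ell]}\,\zeta^\ell .$$

Fourier inversion gives $\mathbf A_{\mathbf x}[p,k]=N^{-2}|u_k^{\mathbf a}(\omega^p)|^2$. The other entries of the AF vanish or follow from P3. A trigonometric polynomial of degree at most $B-1$ is determined by $N\ge 2B-1$ samples. Hence two spectra have the same AF exactly when

$$|u_k^{\mathbf a}|=|u_k^{\mathbf a'}|\quad\text{on }\mathbb T,\qquad 0\le k<B. \tag{2}$$

For $P(\zeta)=\prod_\alpha(1-\zeta/\alpha)$, put $P^\dagger(\zeta)=\prod_\alpha(1-\overline\alpha\zeta)$. We recall zero flipping in a form that keeps track of the coefficient field.

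**Lemma 1.** *Let $\mathbb K\subset\mathbb C$ be a field closed under conjugation. Let $u,u'\in\mathbb K[\zeta]$ be nonzero, with $|u|=|u'|$ on $\mathbb T$. Write $u=b\zeta^dP_1\cdots P_r$, where each $P_i$ is irreducible over $\mathbb K$ and $P_i(0)=1$. Then $u'=b'\zeta^{d'}P'_1\cdots P'_r$ with $P'_i\in\{P_i,P_i^\dagger\}$.*

*Proof.* The map $\dagger$ is a multiplicative involution on the polynomials over $\mathbb K$ with constant term one. Write $u=b\zeta^dP$ and $u'=b'\zeta^{d'}P'$ with $P(0)=P'(0)=1$. The hypothesis gives $PP^\dagger=P'P'^\dagger$, and unique factorization gives the claim. ∎

A set of integers is *Sidon* if $i+j=k+l$ within the set implies $\{i,j\}=\{k,l\}$. Let $s(B)$ be the largest size of a Sidon subset of $\{0,\dots,B-1\}$. It is classical that $s(B)=(1+o(1))\sqrt B$ [14, 15].

**Proposition 1.** *Every design set $\mathcal D_B(\mathbf A)$ is a finite union of tori of dimension at most $s(B)$. For some $\mathbf A$, it contains a torus of dimension $s(B)$.*

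*Proof.* **Step 1: Reduction to phases.** Call two designs equivalent if their corresponding rows agree up to unimodular factors. Lemma 1 with $\mathbb K=\mathbb C$ shows that there are finitely many classes.

Fix a design $\mathbf a$ with support $\Lambda$. Row zero has nonnegative coefficients, so equivalent designs have the same moduli. They therefore have the form $(\theta_\ell\mathbf a[\ell])_\ell$ with $\theta\in\mathbb T^\Lambda$. The other rows require $\theta_{\ell+k}/\theta_\ell$ to depend only on $k$. Thus the class of $\mathbf a$ is a copy of the closed subgroup

$$\mathcal G(\Lambda)=\{\theta\in\mathbb T^\Lambda:\ \theta_i\theta_j=\theta_k\theta_l\text{ whenever }i+j=k+l\}.$$

This group is a finite union of translates of a torus.

**Step 2: Upper bound.** Scan $\Lambda$ in increasing order, and keep an element if the kept set remains Sidon. A rejected element $\ell$ satisfies a nontrivial additive relation with smaller kept elements. Being the largest, it occurs in that relation exactly once. Hence $\theta_\ell$ is determined by the kept phases. Restriction to the kept set embeds $\mathcal G(\Lambda)$ in a torus of dimension at most $s(B)$.

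**Step 3: Equality.** If $\Lambda$ is Sidon, then $\mathcal G(\Lambda)=\mathbb T^\Lambda$. This is the example of [3]. ∎

## 3. Counting Digital Designs

Proposition 1 does not usefully bound the number of tori, since each row may have exponentially many zero flips. For digital waveforms, arithmetic excludes almost all of these flips.

**Definition 2 (Constellation).** A *constellation of height at most $H$*, where $H\ge1$, is a finite set $\mathcal C\subset\mathbb Z[e^{2\pi\mathrm i/q}]$, for some $q$, such that all Galois conjugates of its elements have modulus at most $H$.

The $q$-th roots of unity together with zero have height one. Quadrature amplitude constellations and fixed-point samples are covered by $q=4$, after scaling.

**Theorem 1.** *For every constellation $\mathcal C$ of height at most $H$ and every $\mathbf A$,*

$$|\mathcal D_B(\mathbf A)\cap\mathcal C^B|\le(2H|\mathcal C|)^{C\sqrt B}. \tag{3}$$

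*At most $(2H|\mathcal C|)^{C(B/K)\log^2B}$ of these designs have $K$ or more nonzero entries, for $1\le K\le B$. Conversely, if $\mathcal C$ contains zero and $r$ nonzero points of equal modulus, then some $\mathbf A$ has at least $r^{s(B)}$ designs in $\mathcal C^B$.*

For $q$-ary phase codes with empty bins allowed, $q\ge2$, the maximum is therefore $q^{\Theta(\sqrt B)}$, with constants independent of $q$. The proof uses two lemmata.

**Lemma 2.** *Let $u$ be a row of a vector in $\mathcal C^B$, with $m\ge1$ nonzero coefficients. Factor $u$ over $\mathbb Q(e^{2\pi\mathrm i/q})$ as in Lemma 1. At most $20\log(mH^4)$ indices satisfy $P_i\ne P_i^\dagger$. In particular, there are at most $(mH^4)^{14}$ products $P'_1\cdots P'_r$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Let $\Lambda\subset\{0,\dots,B-1\}$ have $K=\kappa\sqrt B$ elements, where $\kappa\ge2$, and put $m_k=|\Lambda\cap(\Lambda-k)|$. For $\mathcal K\subset\{0,\dots,B-1\}$, let $n(\mathcal K)$ be the number of components of the graph on $\Lambda$ that joins points whose distance lies in $\mathcal K$. Some $\mathcal K$ satisfies*

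$$n(\mathcal K)+\sum_{k\in\mathcal K}\log(3+m_k)\le C\frac BK\log^2\kappa. \tag{4}$$

*Proof.* Draw $T=\lceil16(B/K)\log\kappa\rceil$ distances independently and uniformly from $\{0,\dots,B-1\}$. Let $n_j$ be the number of components after $j$ draws.

Every component except a largest one has at least $K/2$ points of $\Lambda$ outside it. These lie at no fewer than $K/4$ distinct distances from a fixed point of the component. The next draw therefore joins this component to another with probability at least $K/(4B)$. The number of components falls by at least half the number joined, so

$$\mathbb E(n_{j+1}-1)\le\Big(1-\frac K{8B}\Big)\mathbb E(n_j-1).$$

Hence $\mathbb E\,n_T\le1+K\kappa^{-2}=1+B/K$.

Since $\sum_km_k\le K^2$, Jensen's inequality gives $\mathbb E\log(3+m_k)\le\log(3+\kappa^2)$ for each draw. The left side of (4) thus has expectation at most $1+B/K+T\log(3+\kappa^2)$, which is at most $C(B/K)\log^2\kappa$. ∎

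*Proof of Theorem 1.* Put $Z=2H|\mathcal C|$, and assume that a design in $\mathcal C^B$ exists.

**Step 1: The support.** By (2) and Lemmata 1 and 2, row zero has at most

$$B\,|\mathcal C|\,(BH^4)^{14}\le Z^{C\log B}$$

possible values. The three factors count its lowest exponent, its lowest coefficient and its flips. Fix one such row. It determines the support $\Lambda$. Write $K'=|\Lambda|$.

**Step 2: Small supports.** If $K'<2\sqrt B$, at most $|\mathcal C|^{K'}$ designs remain, and $K'\le\min(2\sqrt B,4B/K')$.

**Step 3: Large supports.** Otherwise, take $\mathcal K$ from Lemma 3. For every remaining design, row $k$ has exactly $m_k$ nonzero coefficients, in known positions. If $m_k=0$, the row is zero. If $m_k\ge1$, Lemmata 1 and 2 leave at most

$$|\mathcal C|^2(m_kH^4)^{14}\le Z^{C\log(3+m_k)}$$

values for it. The rows indexed by $\mathcal K$ give the nonzero product $\mathbf a[\ell+k]\overline{\mathbf a[\ell]}$ on every edge of the graph. One entry in each component then determines $\mathbf a$.

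By (4), at most $Z^{C(B/K')\log^2\kappa}$ designs remain, where $\kappa=K'/\sqrt B$. Now

$$(B/K')\log^2\kappa=\sqrt B\,\kappa^{-1}\log^2\kappa\le C\sqrt B,$$

and $\kappa\le\sqrt B$. Both upper bounds follow.

For the lower bound, place arbitrary symbols of the common modulus on a largest Sidon set. Step 3 of Proposition 1 shows that all these spectra have the same AF. ∎

**Corollary 1 (Time-limited signals).** *Proposition 1 and Theorem 1 hold for signals supported on $\{0,\dots,S-1\}$, where $2\le S\le N/2$, with $S$ in place of $B$ and the time samples in place of the spectrum.*

*Proof.* For $0\le p<S$, (1) reads $\mathbf A_{\mathbf x}[p,k]=|u_p^{\mathbf x}(\omega^{-k})|^2$. So (2) again characterizes equal AFs. ∎

## 4. Arbitrary Waveforms and Inexact Specifications

Without a band limit, the samples in (1) no longer determine the modulus of a row on all of $\mathbb T$. Errors in the specification also destroy exact factorizations. Neither of the preceding arguments applies, but the amount of choice remains subexponential.

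**Theorem 2.** *Let $N\ge3$, $\varepsilon>0$ and $\eta\ge0$, and let $\mathbf A$ be any array. Suppose that $\mathbf z_1,\dots,\mathbf z_M\in\mathbb C^N$ are unit vectors at mutual distance at least $\varepsilon$, with $\|\mathbf A_{\mathbf z_i}-\mathbf A\|_F\le\eta$ for all $i$. Then*

$$\log M\le C\varepsilon^{-2}\big(\sqrt\eta\,N+N^{9/10}\log^CN\big). \tag{5}$$

*Proof.* See Appendix B. ∎

The idea is as follows. A large family contains a member $\mathbf z$ that correlates well with a Gaussian vector. Because $\mathbf A_{\mathbf z}$ is known, a suitable linear image of $\mathbf z$ can be estimated from a very noisy copy of $\mathbf z$. That copy carries too little information to account for the correlation.

**Remark 1.** By P1 and P2, the sidelobes of a unit vector have Frobenius norm at least $\sqrt{(N-1)/(N+1)}$. A constant $\eta$ is thus a constant error relative to the flattest possible sidelobes.

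**Remark 2.** The term $N^{9/10}\log^CN$ cannot be replaced by $o(\sqrt N)$. Take a largest Sidon set in $\{0,\dots,\lfloor N/2\rfloor-1\}$ and a greedy code of sign patterns on it with relative distance $1/4$. After normalization, this gives $e^{c\sqrt N}$ waveforms at mutual distance at least one with a common AF.

**Corollary 2 (Zero rate).** *Let $\mathbf z$ be a random unit vector with $\|\mathbf A_{\mathbf z}-\mathbf A\|_F\le\eta$ almost surely. Let $\mathbf n\sim\mathcal{CN}(0,\mathbf I/(N\cdot\mathrm{SNR}))$ be independent noise. The mutual information per sample satisfies*

$$N^{-1}I(\mathbf z;\mathbf z+\mathbf n)\le C\sqrt{\mathrm{SNR}}\,\big(\eta^{1/4}+N^{-1/20}\log^CN\big).$$

*Proof.* A maximal $\varepsilon$-separated set of admissible waveforms is an $\varepsilon$-net, and its size $M$ obeys (5). Conditioning on the nearest net point gives $I(\mathbf z;\mathbf z+\mathbf n)\le\log M+N\varepsilon^2\,\mathrm{SNR}$. Optimize over $\varepsilon$. ∎

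In contrast, fixing only the zero-Doppler cut leaves every spectral phase free, and so permits a positive rate.

## 5. Summary

A band-limited AF specification leaves at most $(1+o(1))\sqrt B$ continuous parameters. Over a fixed constellation it leaves $O(\sqrt B)$ bits. Sidon sets attain the first bound exactly, and the second up to a constant for phase codes with empty bins. For arbitrary waveforms, a fixed AF leaves zero bits per sample in the limit.

Two questions remain open. The first is whether the exponent $9/10$ in Theorem 2 can be lowered to $1/2$. The second is whether the number of tori in Proposition 1 is $2^{O(\sqrt B)}$ for arbitrary complex spectra.

## Appendix A. Proof of Lemma 2

We use standard facts on absolute values [16, Chapter 1]. Let $\mathbb K=\mathbb Q(e^{2\pi\mathrm i/q})$. For each place $v$, let $|\cdot|_v$ extend a standard absolute value of $\mathbb Q$, and put $n_v=[\mathbb K_v:\mathbb Q_v]/[\mathbb K:\mathbb Q]$. The archimedean weights sum to one. The product formula states that $\sum_vn_v\log|\delta|_v=0$ for nonzero $\delta\in\mathbb K$.

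For $P\in\mathbb K[\zeta]$ with $P(0)\ne0$, define

$$w_v(P)=\sum_{P(\alpha)=0}\big|\log|\alpha|_v\big|,\qquad w(P)=\sum_vn_vw_v(P).$$

The roots are taken in $\overline{\mathbb K_v}$, with multiplicity. Both quantities are nonnegative and additive over products.

**Step 1: The whole row.** Remove the power of $\zeta$ from $u$, and let $b_0,b_d$ be its extreme coefficients. Put $M_v=|b_d|_v\prod_\alpha\max(1,|\alpha|_v)$. Then

$$w_v(u)=\log\big(M_v^2/|b_0b_d|_v\big).$$

The coefficients of $u$ are algebraic integers whose conjugates have modulus at most $H^2$. At finite places, Gauss's lemma gives $M_v\le1$. At archimedean places, Landau's inequality gives $M_v\le\sqrt m\,H^2$. By the product formula, $w(u)\le\log(mH^4)$.

**Step 2: One factor.** It remains to show that $w(P)\ge1/20$ whenever $P(0)=1$ and $P\ne P^\dagger$. Write $w=w(P)$, and let $\delta\zeta^j$, with $j\ge1$, be the lowest nonzero term of $P-P^\dagger$.

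At a finite place, the coefficients of $P$ are bounded by $e^{w_v(P)}$, and likewise for $P^\dagger$. So $\log|\delta|_v\le w_v(P)+w_v(P^\dagger)$. Conjugation permutes the finite places and preserves their weights. These places therefore contribute at most $2w$ to the product formula for $\delta$.

Every complex embedding $\sigma$ of $\mathbb K$ commutes with conjugation, so $\sigma(P^\dagger)=(\sigma P)^\dagger$. Let $v$ be the corresponding place. Grouping the roots inside and outside the unit circle gives

$$1+\sigma(\delta)\zeta^j+\cdots=\frac{\sigma P}{(\sigma P)^\dagger}=\frac{f_1}{f_2}.$$

Here each $f_i$ is a finite Blaschke product divided by its value at zero. Thus $f_i(0)=1$ and $|f_i|\le e^{w_v(P)}$ on $\mathbb T$. The $j$-th Taylor coefficient of $f_1-f_2$ is $\sigma(\delta)$, so Parseval's identity gives

$$|\delta|_v\le2\sqrt{e^{2w_v(P)}-1}.$$

The function $\log(e^{2t}-1)$ is increasing and concave. Jensen's inequality and the product formula now give

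$$0\le2w+\log2+\tfrac12\log(e^{2w}-1).$$

This fails for $w\le1/20$, which proves the first claim. The second follows from $20\log2<14$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Preliminaries to the proof

For $\lambda=(p,k)\in\mathbb Z_N^2$, let $(\pi_\lambda\mathbf x)[n]=\omega^{kn}\mathbf x[n-p]$ and $(R\mathbf x)[n]=\mathbf x[-n]$. Put $c_{\mathbf x}(\lambda)=\langle\mathbf x,\pi_\lambda\mathbf x\rangle$, so that $\mathbf A_{\mathbf x}=|c_{\mathbf x}|^2$.

We have $\pi_\lambda\pi_\mu=\omega^{[\lambda,\mu]}\pi_\mu\pi_\lambda$, where $[(p,k),(p',k')]=kp'-k'p$. Up to unimodular factors, $\pi_\lambda\pi_\mu$ equals $\pi_{\lambda+\mu}$, and $\pi_\lambda^*$ equals $R\pi_\lambda R$.

The operators $\pi_\lambda/\sqrt N$ form an orthonormal basis of the $N\times N$ matrices. Parseval's identity for $\mathbf a\mathbf b^*$ and $(\pi_\mu\mathbf c)(\pi_\mu\mathbf d)^*$ gives Sussman's identity

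$$\sum_\lambda\omega^{[\lambda,\mu]}\langle\mathbf a,\pi_\lambda\mathbf b\rangle\overline{\langle\mathbf c,\pi_\lambda\mathbf d\rangle}=N\langle\mathbf a,\pi_\mu\mathbf c\rangle\overline{\langle\mathbf b,\pi_\mu\mathbf d\rangle}. \tag{6}$$

Let $\Gamma$ consist of the $2N^2$ operators $\pi_\mu$ and $R\pi_\mu$. It is a group modulo phases. Every nonidentity element has trace of modulus at most two.

We view $\mathbb C^N$ as $\mathbb R^{2N}$ when differentiating. The norm $\|D^jF\|$ is the Euclidean norm of the array of all $j$-th partial derivatives.

**Lemma 4.** *Let $\mathbf g\sim\mathcal{CN}(0,\mathbf I/N)$, and let $\mathbf e$ be a square-integrable vector-valued function of a random variable $U$. Then*

$$|\mathbb E\langle\mathbf e,\mathbf g\rangle|^2\le N^{-1}I(\mathbf g;U)\,\mathbb E\|\mathbf e\|^2.$$

*Proof.* A law with mean $\mathbf m$ has relative entropy at least $N\|\mathbf m\|^2$ with respect to the law of $\mathbf g$. This follows from the variational formula with test function $2N\operatorname{Re}\langle\cdot,\mathbf m\rangle$. Hence $N\,\mathbb E\|\mathbb E[\mathbf g\mid U]\|^2\le I(\mathbf g;U)$. Now apply Cauchy–Schwarz. ∎

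**Lemma 5.** *Let $F$ be a polynomial map on $\mathbb R^{2N}$, let $t>0$, and put $\widehat F=e^{-\Delta/(2t)}F$, where $\Delta$ is the Laplacian. If $\mathbf y\sim\mathcal N(\mathbf z,\mathbf I/t)$, then*

$$\mathbb E\widehat F(\mathbf y)=F(\mathbf z),\qquad\mathbb E\|\widehat F(\mathbf y)\|^2=\sum_{j\ge0}\frac{\|D^jF(\mathbf z)\|^2}{j!\,t^j}.$$

*Proof.* Averaging over the noise applies $e^{\Delta/(2t)}$, so $\mathbb E\,D^j\widehat F(\mathbf y)=D^jF(\mathbf z)$ for all $j$. The second formula is Parseval's identity for the Hermite expansion. ∎

**Lemma 6.** *Fix $\mathbf x\in\mathbb C^N$ and a unit vector $\mathbf z$. Put $\alpha_\gamma=\langle\mathbf z,\gamma\mathbf x\rangle$, $Q=\sum_\lambda\mathbf A_{\mathbf x}[\lambda]\mathbf A_{\mathbf z}[\lambda]$, and*

$$G(\mathbf w)=\sum_\lambda(\mathbf A_{\mathbf w}[\lambda]-\mathbf A[\lambda])\,c_{\mathbf x}(\lambda)\,\pi_\lambda\mathbf x.$$

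*Then the following hold.*

- **C1** $\sum_{\gamma\in\Gamma}|\alpha_\gamma|^4=2Q$.
- **C2** $DG(\mathbf z)\mathbf h=\sum_{\gamma\in\Gamma}|\alpha_\gamma|^2\overline{\alpha_\gamma}\,\gamma^*\mathbf h+\mathbf E\overline{\mathbf h}$, *where* $\|\mathbf E\|_F^2\le6\sqrt N\,Q^{3/2}$.
- **C3** $\|D^2G(\mathbf z)\|^2\le CNQ\|\mathbf x\|^2$, *and* $\|D^jG(\mathbf z)\|^2\le CN^{j-1}\|\mathbf x\|^6$ *for* $j=3,4$.

*Proof.* **C1.** By (6),

$$\sum_\lambda\omega^{[\lambda,\mu]}c_{\mathbf z}(\lambda)\overline{c_{\mathbf x}(\lambda)}=N|\alpha_{\pi_\mu}|^2. \tag{7}$$

Parseval's identity gives $\sum_\mu|\alpha_{\pi_\mu}|^4=Q$. The other half of $\Gamma$ is handled by replacing $\mathbf z$ with $R\mathbf z$, which has the same AF.

**C2.** Put $\ell_{\mathbf z}(\mathbf h)=\overline{c_{\mathbf z}(\lambda)}\langle\mathbf h,\pi_\lambda\mathbf z\rangle$. The derivative of $\mathbf A_{\mathbf z}[\lambda]$ in the direction $\mathbf h$ is $2\operatorname{Re}\big(\ell_{\mathbf z}(\mathbf h)+\ell_{R\mathbf z}(R\mathbf h)\big)$. Therefore

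$$DG(\mathbf z)\mathbf h=(\mathbf J_{\mathbf z}+\mathbf J_{R\mathbf z}R)\mathbf h+(\mathbf E_{\mathbf z}+\mathbf E_{R\mathbf z}R)\overline{\mathbf h},$$

where

$$\mathbf J_{\mathbf z}=\sum_\lambda c_{\mathbf x}(\lambda)\overline{c_{\mathbf z}(\lambda)}\,\pi_\lambda\mathbf x\mathbf z^*\pi_\lambda^*,\qquad\mathbf E_{\mathbf z}=\sum_\lambda c_{\mathbf x}(\lambda)c_{\mathbf z}(\lambda)\,(\pi_\lambda\mathbf x)(\pi_\lambda\mathbf z)^T.$$

Insert $\mathbf x\mathbf z^*=N^{-1}\sum_\mu\overline{\alpha_{\pi_\mu}}\pi_\mu^*$ and use the conjugate of (7). This gives $\mathbf J_{\mathbf z}=\sum_\mu|\alpha_{\pi_\mu}|^2\overline{\alpha_{\pi_\mu}}\pi_\mu^*$. The term $\mathbf J_{R\mathbf z}R$ supplies the other half of $\Gamma$.

To bound $\mathbf E_{\mathbf z}$, put $a_\lambda=c_{\mathbf x}(\lambda)c_{\mathbf z}(\lambda)$ and $\mathbf W=\sum_\lambda a_\lambda\pi_\lambda\otimes\pi_\lambda$. Then $\|a\|^2=Q$ and $\|\mathbf E_{\mathbf z}\|_F=\|\mathbf W(\mathbf x\otimes\mathbf z)\|$.

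The operator $\mathbf W$ preserves each diagonal $\{(n,n+d):n\in\mathbb Z_N\}$. On that diagonal, its $(n,n-p)$ entry is $\sum_ka_{(p,k)}\omega^{k(2n+d)}$. The map $n\mapsto2n+d$ is at most two-to-one, so each block has squared Frobenius norm at most $2NQ$. Hence $\|\mathbf W\|_{\rm op}^2\le2NQ$.

Write $\mathbf W^*\mathbf W=\sum_\nu b_\nu\pi_\nu\otimes\pi_\nu$. By orthogonality,

$$N\|b\|=\|\mathbf W^*\mathbf W\|_F\le\|\mathbf W\|_{\rm op}\,N\|a\|.$$

It follows that

$$\|\mathbf E_{\mathbf z}\|_F^2=\sum_\nu b_\nu\overline{a_\nu}\le\sqrt{2N}\,Q^{3/2}.$$

The same bound holds for $R\mathbf z$, which proves C2.

**C3.** The $j$-th derivative of $\mathbf A_{\mathbf z}[\lambda]$ is a sum of boundedly many products $\phi\overline\psi$. Each of $\phi,\psi$ has one of the forms

$$\langle\mathbf z,\pi_\lambda\mathbf z\rangle,\quad\langle\mathbf h,\pi_\lambda\mathbf z\rangle,\quad\langle\mathbf z,\pi_\lambda\mathbf h\rangle,\quad\langle\mathbf h,\pi_\lambda\mathbf h'\rangle.$$

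It suffices to bound the complex coefficient tensor of each resulting term of $D^jG$.

If a factor has the last form, the summands for different $\lambda$ are orthogonal. The squared norm of the other factor is $\mathbf A_{\mathbf z}[\lambda]$, $1$ or $N$, for $j=2,3,4$ respectively. By P2, the squared norm of the sum is $NQ\|\mathbf x\|^2$, $N^2\|\mathbf x\|^6$ or $N^3\|\mathbf x\|^6$.

The remaining terms have $j=2$ and coefficient tensor

$$\mathbf T=\sum_\lambda c_{\mathbf x}(\lambda)\,\pi_\lambda\mathbf x\otimes\mathbf u_\lambda\otimes\mathbf v_\lambda.$$

Here $\mathbf u_\lambda$ is $\overline{\pi_\lambda\mathbf z}$ or $\pi_\lambda^*\mathbf z$, and $\mathbf v_\lambda$ is $\pi_\lambda\mathbf z$ or $\overline{\pi_\lambda^*\mathbf z}$. A summand is unchanged if $\pi_\lambda$ is multiplied by a phase, so we may use $\pi_\lambda\pi_\nu$ for the index $\lambda+\nu$. The inner product of the summands with indices $\lambda+\nu$ and $\lambda$ is then

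$$\langle\mathbf x,\pi_\lambda\pi_\nu\mathbf x\rangle\,\overline{\langle\mathbf x,\pi_\lambda\mathbf x\rangle}\;\omega^{e[\lambda,\nu]}\varphi(\nu).$$

The integer $e\in\{-1,0,1\}$ is fixed, and $|\varphi(\nu)|=|c_{\mathbf x}(\nu)|\,\mathbf A_{\mathbf z}[\nu]$. By (6), the sum over $\lambda$ has modulus

$$N|c_{\mathbf x}(e\nu)|\,|c_{\mathbf x}((e-1)\nu)|\,|\varphi(\nu)|.$$

One of $e$ and $e-1$ is $\pm1$, so this is at most $N\|\mathbf x\|^2\mathbf A_{\mathbf x}[\nu]\mathbf A_{\mathbf z}[\nu]$. Summing over $\nu$ gives $\|\mathbf T\|^2\le NQ\|\mathbf x\|^2$. ∎

### B.2 Proof of the theorem

Replace $\mathbf A$ by $\mathbf A_{\mathbf z_1}$ and $\eta$ by $2\eta$. We may then assume that $\mathbf A[0,0]=1$.

**Step 1: A correlated design.** Let $\mathbf x,\mathbf g$ be independent with law $\mathcal{CN}(0,\mathbf I/N)$. Let $\mathbf z$ be the vector $\mathbf z_i$ that maximizes $\operatorname{Re}\langle\mathbf z_i,\mathbf x+\mathbf g\rangle$.

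Sudakov's inequality [17, Section 7.4] states that a centered Gaussian vector with $M$ coordinates at mutual $L^2$ distance at least $\delta$ has expected maximum at least $c\delta\sqrt{\log M}$. By the symmetry between $\mathbf x$ and $\mathbf g$,

$$\mathbb E\operatorname{Re}\langle\mathbf z,\mathbf x\rangle\ge c\varepsilon\sqrt{(\log M)/N}. \tag{8}$$

Define $\alpha_\gamma$, $Q$ and $G$ as in Lemma 6. Let $\Gamma_0\subset\Gamma$ index the $\lceil\sqrt N\rceil$ largest values of $|\alpha_\gamma|$, and put $X=\sum_{\gamma\in\Gamma_0}|\alpha_\gamma|^4$. Since $|\langle\mathbf z,\mathbf x\rangle|^4\le X$, inequality (8) reduces the theorem to

$$\mathbb EX\le C\eta+\widetilde O(N^{-1/5}). \tag{9}$$

**Step 2: Elementary bounds.** Put

$$L=1+\|\mathbf x\|+\|\mathbf g\|+\sqrt N\max_{\gamma\ne I}|\langle\mathbf x,\gamma\mathbf x\rangle|+\sqrt N\max_\gamma|\langle\mathbf z,\gamma(\mathbf x-\mathbf g)\rangle|.$$

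For $\gamma\ne I$, diagonalizing $\gamma$ writes $N\langle\mathbf x,\gamma\mathbf x\rangle$ as a sum of $N$ independent exponential variables with unimodular coefficients. Its mean has modulus at most two. The vector $\mathbf x-\mathbf g$ is independent of $\mathbf x+\mathbf g$, hence of $\mathbf z$. Bernstein's inequality, Gaussian tail bounds and a union bound therefore give

$$\mathbb P(L>s)\le CN^2e^{-cs}. \tag{10}$$

In particular, every fixed moment of $L$ is $\widetilde O(1)$.

By P2, $Q\le\|\mathbf x\|^4+L^2\le2L^4$. The Gram matrix of $\{\gamma\mathbf x:\gamma\in\Gamma_0\}$ has absolute row sums at most $2L^2$. Hence

$$\sum_{\gamma\in\Gamma_0}|\alpha_\gamma|^2\le2L^2,\qquad\max_{\gamma\notin\Gamma_0}|\alpha_\gamma|^2\le2L^2N^{-1/2}. \tag{11}$$

**Step 3: An estimator that uses little information.** Round $|\alpha_\gamma|^2\overline{\alpha_\gamma}$ to a nearest point $\beta_\gamma$ of $N^{-2}\mathbb Z[\mathrm i]$. Set

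$$\mathbf J=\sum_{\gamma\in\Gamma_0}\beta_\gamma\gamma^*,\qquad F(\mathbf w)=\mathbf J\mathbf w-G(\mathbf w).$$

The matrix $\mathbf J$ is specified by $\lceil\sqrt N\rceil$ elements of $\Gamma$ and as many Gaussian integers, each with second moment $O(N^4)$. Its Shannon entropy is therefore $O(\sqrt N\log N)$.

Let $t=N^{4/5}$ and $\mathbf y=\mathbf z+t^{-1/2}\boldsymbol\xi$, where $\boldsymbol\xi$ is an independent standard Gaussian vector in $\mathbb R^{2N}$. The estimator $\widehat F(\mathbf y)$ of Lemma 5 is a function of $U=(\mathbf x,\mathbf y,\mathbf J)$.

We have $I(\mathbf g;\mathbf x)=0$. Comparison with $\mathcal N(0,\mathbf I/t)$ gives $I(\mathbf g;\mathbf y\mid\mathbf x)\le t/2$. By the chain rule, $I(\mathbf g;U)\le t/2+O(\sqrt N\log N)\le Ct$. Lemmata 4 and 5 now yield

$$|\mathbb E\langle F(\mathbf z),\mathbf g\rangle|^2\le CN^{-1/5}\sum_{j=0}^4t^{-j}\,\mathbb E\|D^jF(\mathbf z)\|^2. \tag{12}$$

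**Step 4: The right side of (12).** By (11) and Cauchy–Schwarz,

$$\|\mathbf J\mathbf z\|\le\sum_{\gamma\in\Gamma_0}|\beta_\gamma|\le\sqrt{2L^2X}+CN^{-3/2}.$$

Since $X\le4L^4$, (10) gives $\mathbb E[L^2X]\le\widetilde O(\mathbb EX)+C/N$.

The term $\lambda=0$ in $G(\mathbf z)$ vanishes. Also, $\|\sum_\lambda a_\lambda\pi_\lambda\|_F=\sqrt N\|a\|$ for any coefficients $a$. So $\|G(\mathbf z)\|\le\eta L^2$, and

$$\mathbb E\|F(\mathbf z)\|^2=\widetilde O(\mathbb EX+\eta^2+N^{-1}).$$

In $DF(\mathbf z)$, the terms indexed by $\Gamma_0$ cancel up to rounding. Each half of $\Gamma$ is orthogonal in the Frobenius inner product. Thus C1, C2 and (11) give

$$\|DF(\mathbf z)\|^2\le C\Big(1+N\sum_{\gamma\notin\Gamma_0}|\alpha_\gamma|^6+\sqrt N\,Q^{3/2}\Big)\le CL^6\sqrt N.$$

For $j=2,3,4$, C3 gives $\|D^jF(\mathbf z)\|^2\le CL^6N^{j-1}$. The terms $j=1,2,3,4$ of the sum in (12) are therefore $\widetilde O$ of $N^{-3/10}$, $N^{-3/5}$, $N^{-2/5}$ and $N^{-1/5}$ respectively. Hence

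$$|\mathbb E\langle F(\mathbf z),\mathbf g\rangle|\le N^{-1/10}\,\widetilde O\big(\sqrt{\mathbb EX}+\eta+N^{-1/10}\big). \tag{13}$$

**Step 5: The left side of (12).** We have $|\langle\mathbf z,\gamma\mathbf g\rangle-\alpha_\gamma|\le L/\sqrt N$, and $\sum_{\gamma\in\Gamma_0}|\alpha_\gamma|^3\le2L^3$. So

$$\langle\mathbf J\mathbf z,\mathbf g\rangle=\sum_{\gamma\in\Gamma_0}\beta_\gamma\langle\mathbf z,\gamma\mathbf g\rangle=X+O(L^4N^{-1/2}).$$

By Cauchy–Schwarz, the independence of $\mathbf x$ and $\mathbf g$, and P2,

$$\mathbb E|\langle G(\mathbf z),\mathbf g\rangle|\le\eta\Big(\mathbb E\sum_\lambda\mathbf A_{\mathbf x}[\lambda]\,|\langle\pi_\lambda\mathbf x,\mathbf g\rangle|^2\Big)^{1/2}=\eta\,(\mathbb E\|\mathbf x\|^6)^{1/2}\le C\eta.$$

Combining these two estimates with (13) gives

$$\mathbb EX\le C\eta+\widetilde O(N^{-1/10})\sqrt{\mathbb EX}+\widetilde O(N^{-1/5}).$$

The middle term is at most $\frac12\mathbb EX+\widetilde O(N^{-1/5})$. This proves (9), and with it the theorem. ∎

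## References

[1] S. Pinilla, K. V. Mishra, B. M. Sadler and H. Arguello, Phase retrieval for radar waveform design, *Inf. Inference* 13 (2024), iaae015; arXiv:2201.11384.

[2] R. de Buda, Signals that can be calculated from their ambiguity function, *IEEE Trans. Inf. Theory* 16 (1970).

[3] A. Bonami, G. Garrigós and P. Jaming, Discrete radar ambiguity problems, *Appl. Comput. Harmon. Anal.* 23 (2007); arXiv:math/0509031.

[4] S. Pinilla, K. V. Mishra and B. M. Sadler, WaveMax: Radar waveform design via convex maximization of FrFT phase retrieval, *IEEE Trans. Signal Process.* 73 (2025).

[5] S. Pinilla, Radar waveform design via convex semidefinite relaxation, arXiv:2611.20179.

[6] R. Beinert and G. Plonka, Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes, *J. Fourier Anal. Appl.* 21 (2015).

[7] Y. Zhang et al., On discrete ambiguity functions of random communication waveforms, arXiv:2512.08352.

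[8] C. J. Smyth, On the product of the conjugates outside the unit circle of an algebraic integer, *Bull. London Math. Soc.* 3 (1971).

[9] A. Schinzel, On the product of the conjugates outside the unit circle of an algebraic number, *Acta Arith.* 24 (1973).

[10] S. Skiena, W. D. Smith and P. Lemke, Reconstructing sets from interpoint distances, *Proc. 6th Symposium on Computational Geometry* (1990).

[11] S. Sussman, Least-square synthesis of radar ambiguity functions, *IRE Trans. Inf. Theory* 8 (1962).

[12] D. Russo and J. Zou, Controlling bias in adaptive data analysis using information theory, *Proc. AISTATS* (2016).

[13] T. T. Cai and M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Ann. Statist.* 39 (2011).

[14] P. Erdős and P. Turán, On a problem of Sidon in additive number theory, and on some related problems, *J. London Math. Soc.* 16 (1941).

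[15] J. Singer, A theorem in finite projective geometry and some applications to number theory, *Trans. Amer. Math. Soc.* 43 (1938).

[16] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*, Cambridge University Press, 2006.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
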